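# SLOW ANCHORING AND THE WEAK LIMITS OF RESOLVENT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the combined Mann–Halpern iteration for a zero of an m-accretive operator in a uniformly convex and uniformly smooth Banach space, with step sizes and relaxation parameters bounded away from zero. If the anchoring coefficients have a finite sum $s$, the iteration converges weakly. We locate its limit when every coefficient is small. Up to a vanishing error, the limit lies within $e^{-s}\delta_0$ of the position at time $s$ of a flow on the zero set. This flow leads from the weak limit $v_0$ of the unanchored iteration to the Halpern limit $Pu$ of the anchor $u$, and $\delta_0$ is the limiting distance of the unanchored iterates from $v_0$. In a Hilbert space, we prescribe $u$, $v_0$, $\delta_0$, $s>0$ and a zero set with infinite-dimensional orthogonal complement. As the coefficients become small, the weak limits converge for all operators and initial points with these data if and only if $\delta_0\langle u-Pu,v_0-Pu\rangle=0$. Otherwise they can oscillate, even for a Lipschitz convex function.

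*Mathematics Subject Classification:* Primary 47H06; Secondary 47J25, 47H20.

*Key words and phrases:* m-accretive operator, Resolvent, Proximal point algorithm, Weak limit, Convex minimization.

## 1. Introduction

Let $E$ be a real Banach space and let $A\subset E\times E$ be an m-accretive operator whose zero set $Z=A^{-1}0$ is nonempty. The proximal point algorithm seeks a point of $Z$ by
$$x_{n+1}=J_{\lambda_n}x_n,\qquad J_{\lambda_n}=(I+\lambda_nA)^{-1}.$$
In a Hilbert space it converges weakly when $\inf_n\lambda_n>0$ (Rockafellar [15]), but it need not converge strongly (Güler [7]; see [3] for a recent construction). Kamimura and Takahashi [11] studied two modifications, modelled on the iterations of Halpern and Mann. Iemoto and Takahashi [10] merged them into
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n,\qquad \alpha_n+\beta_n+\gamma_n=1, \tag{1}$$
with $x_0=u$. For uniformly convex and uniformly smooth $E$, they obtained two conclusions, each under conditions on the other parameters. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n$ converges strongly to $Pu$, where $P$ is the sunny nonexpansive retraction onto $Z$. If $\sum\alpha_n<\infty$, then $x_n$ converges weakly to some zero. The conditions for the first conclusion were later weakened; see Wang and Cui [17] and Aoyama and Toyoda [1].

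The second conclusion does not identify the limit. We ask: *how does the weak limit depend on the total weight $s=\sum\alpha_n$, and how does it turn into $Pu$ as $s\to\infty$?* The weight alone cannot determine the limit, since taking $\alpha_n=1$ for finitely many initial $n$ only delays the start. We therefore fix the operator and let $\sup_n\alpha_n\to0$ while $\sum\alpha_n\to s$. We call this *slow anchoring*. The step sizes and relaxation parameters are fixed and bounded away from zero, and $x_0$ may differ from $u$.

Let $y_n$ be the unanchored iteration, let $v_0$ be its weak limit, and put $\delta_0=\lim\|y_n-v_0\|$. We first show that the anchored iterates follow a flow $S(t)$ on $Z$ which leads from $v_0$ to $Pu$. Under slow anchoring, their weak limit is asymptotically within $e^{-s}\delta_0$ of $S(s)v_0$ (Theorem 3.1). This answers the question when $\delta_0=0$.

When $\delta_0>0$, one might expect that the weakly null part of the iterates merely shrinks and does not affect the weak limit. In a Hilbert space this is true if $\langle u-Pu,v_0-Pu\rangle=0$ (Theorem 3.2). Our main result, Theorem 3.3, shows that this condition is exact for zero sets with infinite-dimensional orthogonal complement. Whenever it fails, there are a convex function and an initial point with the prescribed data for which the weak limits do not converge under slow anchoring. In Section 4 we give such a function with $x_0=u$. It also shows that the bound $e^{-s}\delta_0$ cannot be reduced when $s\ge\log2$.

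For constant parameters and $x_0\in Z$, convergence to the flow can also be derived from the product formula of Brézis and Pazy [5] and Reich's theorem [14]. The reduction of a slowly forced system to its set of equilibria is also familiar in finite dimensions; see Katzenberger [12]. These results do not cover an initial motion that converges only weakly. In Lemma 3.4 we use the estimates of [10, 11] and a distinction of two cases in the spirit of Maingé [13]. The idea of moving mass through successive coordinates with small loss is due to Baillon [2], and Hundal [9] carried it out with projections.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, and $H$ is a real Hilbert space. The duality mapping $J$ of $E$ is single-valued and uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2}$$
If $A$ is m-accretive, its resolvents are nonexpansive and their fixed point set $Z=A^{-1}0$ is closed and convex. A sunny nonexpansive retraction $P$ of $E$ onto $Z$ satisfies
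$$P(Py+t(y-Py))=Py,\qquad \langle y-Py,J(z-Py)\rangle\le0 \tag{3}$$
for $y\in E$, $t\ge0$ and $z\in Z$. In $H$ it is the metric projection. See [16] for these facts.

Given such a $P$ and a point $u\in E$, put $p=Pu$ and
$$A_\infty=\{(Py,\,y-Py):y\in E\}.$$
By (3), $A_\infty$ is accretive and has domain $Z$. The operator $w\mapsto A_\infty w+w-u$ is m-accretive, with resolvents
$$R_hy=P\Big(\frac{y+hu}{1+h}\Big),\qquad h>0.$$
Each $R_h$ is a $(1+h)^{-1}$-contraction fixing $p$, and $\|R_hz-z\|\le h\|u-z\|$ for $z\in Z$. By the theorem of Crandall and Liggett [6], the limit
$$S(t)z=\lim_{h\downarrow0}R_h^{\lfloor t/h\rfloor}z,\qquad z\in Z,$$
exists uniformly on bounded intervals of $t\geq0$. It satisfies $S(t)p=p$ and
$$\|S(t)z-S(t)z'\|\le e^{-t}\|z-z'\|,\qquad \|S(t)z-S(t')z\|\le|t-t'|\,\|u-z\|. \tag{4}$$
We call $S$ the *flow on $Z$*. In $H$, the set $A_\infty w$ is the normal cone $N_Z(w)$, and $w(t)=S(t)z$ is the Lipschitz solution, with $w(0)=z$, of
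$$w'(t)=u-w(t)-\nu(t),\qquad \nu(t)\in N_Z(w(t))\quad\text{a.e.}; \tag{5}$$
see [4].

For a proper lower semicontinuous convex function $f$ on $H$, the resolvent of $\partial f$ is $\operatorname{prox}_{\lambda f}$. We use two elementary facts.

(P1) If $g$ is convex and $\sigma$-Lipschitz, then $\|\operatorname{prox}_{\lambda(f+g)}x-\operatorname{prox}_{\lambda f}x\|\le\lambda\sigma$. Indeed, the first point equals $\operatorname{prox}_{\lambda f}(x-\lambda\xi)$ for a subgradient $\xi$ of $g$.

(P2) If $Y$ is nonempty, closed and convex, then $\operatorname{prox}_{\lambda d(\cdot,Y)}$ moves $x$ towards its projection on $Y$ by the distance $\min\{\lambda,d(x,Y)\}$.

## 3. Main Theorems

Fix sequences $\{\theta_n\}\subset(0,1]$ and $\{\lambda_n\}\subset(0,\infty)$ with
$$\theta=\inf_n\theta_n>0,\qquad \lambda=\inf_n\lambda_n>0.$$
For an m-accretive operator $A$ with $Z=A^{-1}0\ne\emptyset$, put $T_n=(1-\theta_n)I+\theta_nJ_{\lambda_n}$. Given $u,x_0\in E$ and $\alpha=\{\alpha_n\}\subset[0,1]$, consider
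$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n,\qquad n\ge0. \tag{6}$$
This is (1) with $\gamma_n=(1-\alpha_n)\theta_n$. The *unanchored sequence* is given by $y_0=x_0$ and $y_{n+1}=T_ny_n$. We write
$$|\alpha|=\sup_n\alpha_n,\qquad s_n=\sum_{k<n}\alpha_k,\qquad s(\alpha)=\sum_k\alpha_k.$$
For $z\in Z$, the distances $\|y_n-z\|$ are nonincreasing, and $\|x_n-z\|\le\max\{\|x_0-z\|,\|u-z\|\}$. Moreover,
$$\|x_n-y_n\|\le s_n\sup_k\|u-y_k\|. \tag{7}$$

We quote three known results.

**Lemma 3.1.** (Reich [14]). *For each $y\in E$, the strong limit $Py=\lim_{t\to\infty}J_ty$ exists, and $P$ is the sunny nonexpansive retraction onto $Z$.*

**Lemma 3.2.** (Xu [18]). *For each $R>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that*
$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\frac14g(\|x-y\|)\qquad(\|x\|,\|y\|\le R).$$

**Lemma 3.3.** (Iemoto and Takahashi [10, Theorem 3.1(ii)]). *If $s(\alpha)<\infty$, the sequence (6) converges weakly to a point $v(\alpha)\in Z$.*

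The theorem in [10] allows summable errors, so it covers $x_0\neq u$. For summable $\alpha$, the limit
$$\delta(\alpha)=\lim_n\|x_n-v(\alpha)\|$$
exists, because the increases of $\|x_n-v(\alpha)\|$ are summable. We call it the *defect*; it vanishes exactly when the convergence is strong. The weak limit and the defect of $\{y_n\}$ are denoted by $v_0$ and $\delta_0$.

Our estimates rest on the following alternative.

**Lemma 3.4.** *Let $\Gamma\subset A_\infty$ be relatively compact in $E\times E$, and let $R,\varepsilon>0$. There is $c>0$ such that, for every $n$ and every $x$ with $\|x\|\le R$, at least one of the following holds:*

(a) *$\langle\nu,J(T_nx-w)\rangle\le\varepsilon$ for all $(w,\nu)\in\Gamma$;*

(b) *$\|T_nx-z\|^2\le\|x-z\|^2-c$ for all $z\in Z$ with $\|z\|\le R$.*

*Proof.* Put $y=J_{\lambda_n}x$ and $r=\|x-y\|$. The points $y$ and $T_nx$ lie in a bounded set independent of $n$ and $x$.

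Fix $(w,\nu)\in\Gamma$ and put $z_t=J_t(w+\nu)$. Then $z_t\to w$ as $t\to\infty$, by Lemma 3.1. Since $(w+\nu-z_t)/t\in Az_t$ and $(x-y)/\lambda_n\in Ay$, accretivity gives
$$\langle w+\nu-z_t,J(y-z_t)\rangle\le\frac{tr}{\lambda}\|y-z_t\|.$$
Also $\|T_nx-y\|\le r$. Choose first $t$ large and then $\rho>0$ small. By uniform continuity of $J$, we obtain $\langle\nu,J(T_nx-w)\rangle\le\varepsilon/2$ whenever $r\le\rho$. Applying this to a sufficiently fine finite net of $\Gamma$, we find one $\rho>0$ such that $r\le\rho$ implies (a).

Now let $z\in Z$ and $\|z\|\le R$. Accretivity gives
$$\|y-z\|\le\big\|y-z+\tfrac12(x-y)\big\|=\big\|\tfrac12(x-z)+\tfrac12(y-z)\big\|.$$
By Lemma 3.2 with radius $2R$, we have $\|y-z\|^2\le\|x-z\|^2-g(r)/2$. Convexity of the squared norm gives $\|T_nx-z\|^2\le\|x-z\|^2-\theta g(r)/2$. Thus $r>\rho$ implies (b) with $c=\theta g(\rho)/2$. ∎

**Lemma 3.5.** *Let $z\in Z$ and $R,\varepsilon>0$. There is $\eta>0$, independent of $m$, $x_m$ and $\alpha$, with the following property. If $\|x_m-z\|\le R$ and $\alpha_n\le\eta$ for all $n\ge m$, then*
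$$\|x_n-S(s_n-s_m)z\|\le e^{-(s_n-s_m)}\|x_m-z\|+\varepsilon\qquad(n\ge m).$$

*Proof.* For $0<h\le1/2$, put $w_k=R_h^kz$ and
$$\nu_k=u-w_k-\frac{w_k-w_{k-1}}h\qquad(k\ge1).$$
Then $(w_k,\nu_k)\in A_\infty$ and $\|w_k-w_{k-1}\|\le h\|u-z\|$. These pairs are bounded independently of $h$, and they converge to $(p,u-p)$ as $k\to\infty$. In particular they form a relatively compact set $\Gamma_h$.

Let $w(t)\in Z$ be the piecewise linear curve with $w(kh)=w_k$. Then
$$\sup_{t\ge0}\|w(t)-S(t)z\|\to0\quad\text{as }h\to0.$$
Indeed, the convergence is uniform on bounded intervals, and both curves are within $2^{1-t}\|z-p\|$ of $p$.

Put $\tau_n=s_n-s_m$, $\phi_n=\|x_n-w(\tau_n)\|^2$ and $k(t)=\lfloor t/h\rfloor+1$. Since $w'(t)=u-w_{k(t)}-\nu_{k(t)}$ almost everywhere,
$$x_{n+1}-w(\tau_{n+1})=(1-\alpha_n)(T_nx_n-w(\tau_n))+\int_{\tau_n}^{\tau_{n+1}}\big(\nu_{k(t)}+w_{k(t)}-w(\tau_n)\big)\,dt.$$
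By (2),
$$\phi_{n+1}\le(1-\alpha_n)^2\|T_nx_n-w(\tau_n)\|^2+2\int_{\tau_n}^{\tau_{n+1}}I_n(t)\,dt, \tag{8}$$
where
$$I_n(t)=\big\langle\nu_{k(t)}+w_{k(t)}-w(\tau_n),\,J(x_{n+1}-w(\tau_{n+1}))\big\rangle.$$

Suppose that $\alpha_n\le h$ for $n\geq m$. All the vectors involved have a bound independent of $h,m,n$ and $\alpha$. For $\tau_n\le t\le\tau_{n+1}$, the quantities
$$\|w_{k(t)}-w(\tau_n)\|,\qquad\|w_{k(t)}-w(\tau_{n+1})\|,\qquad\|x_{n+1}-T_nx_n\|$$
are uniformly $O(h)$. Hence there are a constant $C$ and a function $\omega$ with $\omega(h)\to0$ as $h\to0$ such that
$$|I_n(t)|\le C,\qquad I_n(t)\le\langle\nu_{k(t)},J(T_nx_n-w_{k(t)})\rangle+\omega(h).$$

Fix $h$ so that $\omega(h)\le\varepsilon^2/16$ and $\sup_t\|w(t)-S(t)z\|\le\varepsilon/2$. Apply Lemma 3.4 to $\Gamma_h$, with tolerance $\varepsilon^2/16$ and a radius bounding all $x_n$, $n\ge m$, and all $w(t)$. Let $\eta=\min\{h,c/(8C)\}$.

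If (a) holds for $x_n$, then $I_n(t)\le\varepsilon^2/8$. If (b) holds, then the gain $(1-\alpha_n)^2c\ge c/4$ in (8) absorbs the integral term, which is at most $2C\eta$. In both cases,
$$\phi_{n+1}\le(1-\alpha_n)^2\phi_n+\alpha_n\varepsilon^2/4.$$
Induction gives $\phi_n\le e^{-2\tau_n}\phi_m+\varepsilon^2/4$, and the assertion follows. ∎

We can now compare (6) with the flow at all times, whether or not $\alpha$ is summable.

**Theorem 3.1.** *Let $A$, $u$ and $x_0$ be fixed. For every $\varepsilon>0$ there is $\eta>0$ such that $|\alpha|\le\eta$ implies*
$$\|x_n-S(s_n)v_0\|\le e^{-s_n}\|y_n-v_0\|+\varepsilon\qquad(n\ge0). \tag{9}$$
*Consequently, the following hold for summable $\alpha$.*

(i) *If $|\alpha|\to0$ and $s(\alpha)\to s<\infty$, then*
$$\limsup\|v(\alpha)-S(s)v_0\|\le e^{-s}\delta_0.$$
*In particular, $v(\alpha)\to S(s)v_0$ when $\{y_n\}$ converges strongly.*

(ii) *If $|\alpha|\to0$ and $s(\alpha)\to\infty$, then $v(\alpha)\to Pu$ and $\delta(\alpha)\to0$.*

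*Proof.* The numbers $\|y_n-v_0\|$ decrease to $\delta_0$. Choose $m$ with $\|y_m-v_0\|\le\delta_0+\varepsilon/4$.

For $n\le m$ we have $s_n\le m\eta$, so (4) and (7) give (9) when $\eta$ is small. For $n\ge m$, Lemma 3.5 with $z=v_0$ gives, for small $\eta$,
$$\|x_n-S(s_n)v_0\|\le e^{-s_n+s_m}\|x_m-v_0\|+\frac\varepsilon4+s_m\|u-v_0\|.$$
Here $s_m\le m\eta$, and $\|x_m-v_0\|\le\delta_0+\varepsilon/4+O(m\eta)$ by (7). This proves (9) after decreasing $\eta$.

Letting $n\to\infty$ in (9), we obtain
$$\limsup_n\|x_n-S(s(\alpha))v_0\|\le e^{-s(\alpha)}\delta_0+\varepsilon.$$
Both (i) and (ii) follow from this, the weak lower semicontinuity of the norm, and (4). ∎

**Remark 1.** If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Lemma 3.5 with $z=Pu$ and large $m$ gives $x_n\to Pu$. Thus the known strong convergence results for (6), as in [1, 10, 17], correspond to the stationary trajectory of the flow.

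For the rest of the paper we work in $H$. The next theorem describes the whole anchored sequence under a geometric condition. The condition holds, for instance, if $Z$ is affine or $u\in Z$.

**Theorem 3.2.** *Let $A$ be maximal monotone on $H$, and suppose that $\langle u-p,v_0-p\rangle=0$, where $p=Pu$. Then*
$$\sup_{n\ge0}\big\|x_n-p-e^{-s_n}(y_n-p)\big\|\to0\quad\text{as }|\alpha|\to0.$$
*In particular, if $|\alpha|\to0$ and $s(\alpha)\to s<\infty$, then*
$$v(\alpha)\to p+e^{-s}(v_0-p)=S(s)v_0,\qquad\delta(\alpha)\to e^{-s}\delta_0.$$

*Proof.* By translation we may assume $p=0$. Let $R>0$ bound $\|u\|$ and $\|x_0\|$; it then bounds all $\|x_n\|$ and $\|y_n\|$. Fix $0<\varepsilon<1$ and put
$$t_n=(1-\varepsilon)\prod_{k<n}(1-\alpha_k),\qquad G_n=\|x_n-t_ny_n\|^2,$$
$$d_n=\|x_n\|^2-\|T_nx_n\|^2,\qquad d_n'=\|y_n\|^2-\|y_{n+1}\|^2.$$
Both $d_n$ and $d_n'$ are nonnegative. The identity
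$$\|x-ty\|^2=(1-t)\|x\|^2+t\|x-y\|^2-t(1-t)\|y\|^2$$
and the nonexpansiveness of $T_n$ give
$$\|T_nx_n-t_ny_{n+1}\|^2\le G_n-\varepsilon d_n+d_n'.$$
Since $x_{n+1}-t_{n+1}y_{n+1}=\alpha_nu+(1-\alpha_n)(T_nx_n-t_ny_{n+1})$, it follows that
$$G_{n+1}\le(1-\alpha_n)^2(G_n-\varepsilon d_n+d_n')+2\alpha_n(1-\alpha_n)\langle u,T_nx_n-t_ny_{n+1}\rangle+\alpha_n^2R^2.$$

By hypothesis, $\langle u,y_n\rangle\to0$. Choose $m$ so that $|\langle u,y_n\rangle|\le\varepsilon$ for $n\ge m$ and $\sum_{n\ge m}d_n'\le\varepsilon$. Lemma 3.4 with $\Gamma=\{(0,u)\}$ provides $c>0$ such that, for each $n$, either $\langle u,T_nx_n\rangle\le\varepsilon$ or $d_n\ge c$. Suppose that
$$|\alpha|\le\min\{1/2,\ \varepsilon/R^2,\ \varepsilon c/(8R^2)\}.$$
In either case we obtain
$$G_{n+1}\le(1-\alpha_n)G_n+5\varepsilon\alpha_n+d_n'\qquad(n\ge m).$$
Thus $G_n\le\max\{G_m,5\varepsilon\}+\varepsilon$ for $n\ge m$. For $n\le m$, (7) gives $G_n\le R^2(\varepsilon+3m|\alpha|)^2$. Finally,
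$$0\le e^{-s_n}-\prod_{k<n}(1-\alpha_k)\le e^{-s_n}-e^{-(1+|\alpha|)s_n}\le|\alpha|.$$
Letting $|\alpha|\to0$ and then $\varepsilon\to0$ proves the first assertion, and the limits of $v(\alpha)$ and $\delta(\alpha)$ follow. Since $u$ is normal to $Z$ along the segment $[0,v_0]$, the curve $e^{-t}v_0$ solves (5). Hence $S(s)v_0=e^{-s}v_0$. ∎

To prove that the condition of Theorem 3.2 is needed, we use only the simplest slow anchoring. For a fixed $s>0$ and integers $N\ge s$, define
$$\alpha^N_n=\begin{cases}s/N,&n<N,\\0,&n\ge N.\end{cases}$$
The construction takes three lemmas. The first realizes successive projections by a single convex function.

**Lemma 3.6.** *Let $Z_0\supset Z_1\supset\cdots$ be closed convex sets in $H$ with nonempty intersection $Z$. Let $P_j$ be the projection on $Z_j$ and $S_j$ the flow on $Z_j$. For $x_0\in Z_0$, put*
$$a_l=P_l\cdots P_0x_0,\qquad a_{j,j}=S_j(s)a_j,\qquad a_{j,l}=P_l\cdots P_{j+1}a_{j,j}\quad(j<l).$$
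*For every $\varepsilon>0$ there are a summable sequence $\sigma_j>0$ and integers $N_0<N_1<\cdots$ with the following property. For $A=\partial f$, where $f=\sum_j\sigma_jd(\cdot,Z_j)$, we have*
$$\|y_{N_l}-a_l\|\le\varepsilon,\qquad\|x^{(j)}_{N_l}-a_{j,l}\|\le\varepsilon\qquad(j\le l).$$
*Here $x^{(j)}$ is the sequence (6) with $\alpha=\alpha^{N_j}$. The function $f$ is Lipschitz and convex, and $\operatorname{argmin}f=Z$.*

*Proof.* The last statement is clear. Put $f_l=\sum_{j\le l}\sigma_jd(\cdot,Z_j)$, so that $\operatorname{argmin}f_l=Z_l$. Let $\varepsilon_l=2^{-l-2}\varepsilon$ and $\Lambda_n=\sum_{k<n}\lambda_k$. By (P1), adding a $\sigma$-Lipschitz convex function changes the $n$th term of (6) by at most $\sigma\Lambda_n$.

We choose $\sigma_l$ and $N_l$ inductively, so that the required estimates at the index $N_l$ hold for $f_l$ with error $\varepsilon_0+\cdots+\varepsilon_l$. For $l=0$, take $\sigma_0=1$. The unanchored sequence is constant, and Lemma 3.5 with $z=x_0$ and $m=0$ provides $N_0$.

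For $l\ge1$, choose $0<\sigma_l\le2^{-l}$ with $\sigma_l\Lambda_{N_{l-1}}\le\varepsilon_l/3$. Passing from $f_{l-1}$ to $f_l$ adds at most $\varepsilon_l/3$ to the errors at the index $N_{l-1}$.

Let $a\in Z_{l-1}$. The function $f_{l-1}$ attains its minimum on all of $[a,P_la]$. By (P2), the unanchored sequence for $f_l$, started at $a$ at the index $N_{l-1}$, therefore stays on this segment and converges to $P_la$. Apply this to the finitely many points $a_{l-1}$ and $a_{j,l-1}$, $j<l$. The sequences $x^{(j)}$ with $j<l$ are unanchored from the index $N_{l-1}$ on. By nonexpansiveness there is thus an $m>N_{l-1}$ such that, for $f_l$ and all $n\ge m$, the distances $\|y_n-a_l\|$ and $\|x_n^{(j)}-a_{j,l}\|$, $j<l$, are at most
$$\varepsilon_0+\cdots+\varepsilon_{l-1}+2\varepsilon_l/3.$$
Now apply Lemma 3.5 to $\partial f_l$, with $z=a_l$, this $m$, and $\alpha=\alpha^N$. Together with (4) and (7), it gives
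$$\limsup_{N\to\infty}\|x_N-S_l(s)a_l\|\le\|y_m-a_l\|.$$
A sufficiently large $N_l>m$ completes the induction.

Finally, passing from $f_l$ to $f$ changes the terms of index $N_l$ by at most $\Lambda_{N_l}\sum_{j>l}\sigma_j\le\sum_{j>l}\varepsilon_j/3$. The total error is at most $\varepsilon$. ∎

For a closed half-space $L$, the *folding map* $F_L$ is the identity on $L$ and the reflection in $\partial L$ outside $L$. With one spare direction, a folding map can be approximated by projections on nested sets.

**Lemma 3.7.** *Let $b$ be a unit vector. Let $Y$ be a closed convex set and $L$ a closed half-space, both invariant under translations by $\mathbb Rb$, with $Y\cap L\ne\emptyset$. For every integer $K\ge2$ there is a finite decreasing chain of closed convex sets from $Y$ to $Y\cap L\cap b^\perp$ whose successive projections compose to a map $\Pi_K$ satisfying*
$$\lim_{K\to\infty}\Pi_Ky=F_Ly\qquad\text{whenever }y\in Y\cap b^\perp\text{ and }F_Ly\in Y.$$

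*Proof.* Write $L=\{x:\xi(x)\le0\}$, where $\xi$ is affine with unit gradient $g\perp b$. For $1\le i\le K$, put $\varphi_i=i\pi/K$ and
$$G_i=\{x:\xi(x)\sin\varphi_i-\langle x,b\rangle\cos\varphi_i\le0\}. \tag{10}$$
Each $G_i$ contains $L\cap b^\perp$. The chain consists of $Y$, the sets $Y\cap G_1\cap\cdots\cap G_i$, and finally $Y\cap L\cap b^\perp$.

If $y\in L$, all the projections fix $y$. Otherwise, put $r=\xi(y)>0$, $y^0=y$ and
$$y^i=y-rg+r\cos^i(\pi/K)\,(g\cos\varphi_i+b\sin\varphi_i).$$
Then $y^i$ is the projection of $y^{i-1}$ on $G_i$. It belongs to $G_j$ for $j\le i$, and to $[F_Ly,y]+\mathbb Rb\subset Y$. Hence it is also the projection of $y^{i-1}$ on $Y\cap G_1\cap\cdots\cap G_i$. The point $y^K$ lies in the last set of the chain, and $y^K\to y-2rg=F_Ly$ as $K\to\infty$. ∎

In the next lemma, the part of the iterate that converges weakly to zero passes through orthonormal directions $e_0,e_1,\dots$. Between two passages, a fold couples it to the zero set. The folds leave the unanchored sequence in place, but they act on a sequence that has been displaced by anchoring.

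**Lemma 3.8.** *Let $H_0$ be a closed subspace of $H$ such that $H_0^\perp$ is separable and infinite-dimensional. Let $Z\subset H_0$ be closed and convex, and let $u\in H_0$, $z_0\in Z$ and $\delta,s>0$. Let $\ell$ be a continuous affine function on $H_0$ with $\ell\ge0$ on $Z$ and $\ell(z_0)>\delta$. In the Hilbert space $H_0\times\mathbb R$, put*
$$D=\{(z,r):z\in Z,\ r\le\ell(z)\},\qquad q^*=(S(s)z_0,\,e^{-s}\delta).$$
*Suppose that $q^*\notin D$ and that $q_i=(z_i,r_i)\in D$, $i=1,2$, satisfy $r_i\ge0$ and*
$$\|q_i-q\|\le\|q^*-q\|\qquad(q\in D). \tag{11}$$
*Then the following hold for every $\varepsilon>0$.*

(i) *There are a Lipschitz convex function $f$ with $\operatorname{argmin}f=Z$ and a point $x_0$ such that, for $A=\partial f$, we have $v_0=z_0$, $\delta_0=\delta$ and, for each $i=1,2$,*
$$\|v(\alpha^N)-z_i\|\le\varepsilon\quad\text{for infinitely many }N. \tag{12}$$

(ii) *If $\|z_0-z\|^2+\delta^2\le\|u-z\|^2$ for all $z\in Z$, there is also a Lipschitz convex $f$ with $\operatorname{argmin}f=Z$ for which (12) holds with $x_0=u$, while $\|v_0-z_0\|\le\varepsilon$ and $|\delta_0-\delta|\le\varepsilon$.*

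*Proof.* (i) Choose $0<\varepsilon'\le\varepsilon/7$ with $\delta_1:=\delta+2\varepsilon'\le\ell(z_0)$. Let $\{e_k,e_k',e_k'':k\ge0\}$ be an orthonormal basis of $H_0^\perp$. For $q=(z,r)$, write $q[k]=z+re_k$. Put
$$X_k=Z+\mathbb R_+e_k+\overline{\operatorname{span}}\{e_{j+1},e_j',e_j'':j\ge k\}.$$
Then $\bigcap_kX_k=Z$. Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$, and define the half-spaces
$$L_k=\{x:\|x-q_{i(k)}[k]\|\le\|x-q^*[k]\|\},\qquad L_k'=\{x:\langle x,e_k\rangle\le\langle x,e_{k+1}\rangle\}.$$
Membership in $L_k$ depends only on the components in $H_0$ and $\mathbb Re_k$. By (11), $q[k]\in L_k$ for all $q\in D$. In particular, $Z\subset L_k$.

We join $X_k$ to $X_{k+1}$ by a finite decreasing chain. First apply Lemma 3.7 with $Y=X_k$, $L=L_k$ and $b=e_k'$. Then apply it to the resulting set with $L=L_k'$ and $b=e_k''$. Finally intersect with $e_k^\perp$; since $Z\subset L_k$, this gives $X_{k+1}$. Let $\Phi_k$ be the composition of the successive projections.

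The first folding map fixes $q[k]$ for $q\in D$ and sends $q^*[k]$ to $q_{i(k)}[k]$. For $q=(z,r)\in D$ with $r\ge0$, the second sends $q[k]$ to $q[k+1]$. These images lie in the sets required by Lemma 3.7. Since projections are nonexpansive, we can choose the chains so fine that
$$\|\Phi_kq[k]-q[k+1]\|\le2^{-k-1}\varepsilon'\quad\text{for }q\in\{(z_0,\delta_1),q_1,q_2\},$$
$$\|\Phi_kq^*[k]-q_{i(k)}[k+1]\|\le2^{-k-1}\varepsilon'.$$

Concatenate the chains to obtain $Z_0\supset Z_1\supset\cdots$, and let $j(k)$ be the position of $X_k$ in this sequence. Apply Lemma 3.6 with tolerance $\varepsilon'$ and initial point $z_0+\delta_1e_0$. Then
$$\|a_{j(k)}-z_0-\delta_1e_k\|\le\varepsilon'.$$
The projection on $X_k$ acts separately on its orthogonal factors. Hence the flow on $X_k$ sends $z_0+\delta e_k$ to $q^*[k]$ at time $s$. By (4), $a_{j(k),j(k)}$ is within $3\varepsilon'$ of $q^*[k]$. For every $k'>k$, the point $a_{j(k),j(k')}$ is therefore within $4\varepsilon'$ of $q_{i(k)}[k']$. Since $e_{k'}\rightharpoonup0$, Lemmas 3.3 and 3.6 give
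$$\|v(\alpha^{N_{j(k)}})-z_{i(k)}\|\le5\varepsilon',\qquad\|y_{N_{j(k)}}-z_0-\delta_1e_k\|\le2\varepsilon'. \tag{13}$$

It remains to obtain the prescribed $v_0$ and $\delta_0$ exactly. Put
$$M=\{z_0+w:\ w\in H_0^\perp,\ w\perp e_k'\text{ for all }k,\ \|w\|\le\ell(z_0)\}.$$
The projection $P_M$ replaces the $H_0$-component by $z_0$, deletes the $e_k'$-coordinates, and multiplies the remaining coordinates by a positive scalar. By (10), each $Z_j$ is an intersection of sets of three kinds:

- the set $Z+H_0^\perp$;
- cones defined by the coordinates along the $e_k$ and $e_k''$;
- sets containing some $L_k\cap(e_k')^\perp$, and hence containing $M$.

The map $P_M$ sends each of these sets into itself, so $P_MZ_j\subset Z_j$. Hence $d(P_Mx,Z_j)\le d(x,Z_j)$, and $f(P_Mx)\le f(x)$ for all $x$. By uniqueness of the minimizer defining the proximal mapping, every $T_n$ maps $M$ into $M$.

For $\delta\le r\le\delta_1$, the unanchored sequence from $z_0+re_0$ thus has its weak limit in $M\cap Z=\{z_0\}$. Its defect $\Delta(r)$ is 1-Lipschitz in $r$. Clearly $\Delta(\delta)\le\delta$, and (13) gives $\Delta(\delta_1)\ge\delta$. Choose $r$ with $\Delta(r)=\delta$, and put $x_0=z_0+re_0$. This moves the initial point, and therefore every term of (6), by at most $2\varepsilon'$. Now (12) follows from (13).

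(ii) Repeat the construction with $\delta_1=\delta$, with $X_0$ replaced by $H$, and with
$$L_0=\{x:\|x-z_0-\delta e_0\|\le\|x-u\|\}.$$
By hypothesis $Z\subset L_0$, so the first chain can still be ended at $X_1$. Its two folding maps send $u$ to $z_0+\delta e_0$ and then to $z_0+\delta e_1$. Choose this chain so that $\|\Phi_0u-z_0-\delta e_1\|\le\varepsilon'/2$. Lemma 3.6 with $x_0=u$ then gives (13) for all $k\ge1$. It follows that (12) holds, that $\|v_0-z_0\|\le2\varepsilon'$, and that $|\delta_0-\delta|\le4\varepsilon'$. ∎

We now prove the main result.

**Theorem 3.3.** *Let $Z$ be a nonempty closed convex subset of $H$ with $\dim Z^\perp=\infty$. Let $u\in H$, $p=P_Zu$, $z_0\in Z$, $\delta\ge0$ and $0<s<\infty$. Call $(A,x_0)$ admissible if $A$ is maximal monotone, $A^{-1}0=Z$, and the unanchored sequence from $x_0$ has weak limit $z_0$ and defect $\delta$. Then the following are equivalent:*

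(i) *$\delta\,\langle u-p,z_0-p\rangle=0$;*

(ii) *for every admissible pair, $v(\alpha)\to S(s)z_0$ strongly as $|\alpha|\to0$ and $s(\alpha)\to s$;*

(iii) *for every admissible pair $(\partial f,x_0)$ with $f$ Lipschitz and convex, $v(\alpha^N)$ converges weakly as $N\to\infty$.*

*Proof.* Theorems 3.1 and 3.2 show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. Then $\delta>0$, and the function
$$\ell_0(z)=\langle p-u,z-p\rangle$$
is nonnegative on $Z$ and positive at $z_0$. We first show that
$$\ell_0(S(s)z_0)<e^{-s}\ell_0(z_0). \tag{14}$$

Let $w(t)=S(t)z_0$ and let $\nu(t)$ be as in (5). Since $\langle\nu(t),w(t')-w(t)\rangle\le0$ for all $t'$, we have $\langle\nu,w'\rangle=0$ almost everywhere. Hence
$$\|\nu\|^2=\langle\nu,u-w\rangle\le\langle\nu,u-p\rangle,$$
and so
$$\frac d{dt}\ell_0(w)+\ell_0(w)=-\|u-p\|^2+\langle u-p,\nu\rangle\le-\|u-p-\nu\|^2.$$
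If $\nu(t)=u-p$, then $\ell_0(w(t))=\langle\nu(t),p-w(t)\rangle\le0$. This is impossible for small $t$. Integration now gives (14).

By (14), we can choose $\kappa>0$ such that $\ell=\kappa\ell_0$ satisfies
$$\ell(z_0)>\delta,\qquad\ell(S(s)z_0)<e^{-s}\delta.$$
Choose a closed subspace $H_0\supset Z\cup\{u\}$ whose orthogonal complement is separable and infinite-dimensional. Define $D$ and $q^*=(z^*,r^*)$ as in Lemma 3.8. Then $q^*\notin D$. We shall find two points satisfying (11) with different first components.

Let $q_1=(z_1,r_1)$ be the projection of $q^*$ on $D$. It satisfies (11), and
$$\langle z^*-z_1,z-z_1\rangle+(r^*-r_1)(r-r_1)\le0\qquad((z,r)\in D). \tag{15}$$
Letting $r\to-\infty$ gives $r_1\le r^*$. If equality held, the choice $z=z^*$ would give $q_1=q^*$. So $r_1<r^*$, and the choice $(z_1,\ell(z_1))$ gives $r_1=\ell(z_1)\ge0$. If $r_1=0$, the choice $(z^*,0)$ gives $z_1=z^*$, and then $(z_0,\ell(z_0))$ violates (15). Thus
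$$0<r_1=\ell(z_1)<r^*<\ell(z_0).$$

Let $a=\kappa(p-u)$ be the gradient of $\ell$. Choose $0<t\le r_1$ with $t^2(1+\|a\|^2)\le\|q^*-q_1\|^2$, and put
$$q_2=(z_2,r_2)=\big(P_Z(z_1+ta),\ r_1-t\big).$$
Since $\langle a,z_0-z_1\rangle>0$, we have $z_2\ne z_1$. Monotonicity of $P_Z$ gives $\ell(z_2)\ge\ell(z_1)$, so $q_2\in D$. For $q=(z,r)\in D$,
$$\begin{aligned}\|q_2-q\|^2&\le\|q_1+t(a,-1)-q\|^2\\&=\|q_1-q\|^2-2t(\ell(z)-r)+t^2(1+\|a\|^2)\\&\le\|q_1-q\|^2+\|q^*-q_1\|^2\le\|q^*-q\|^2.\end{aligned}$$
Hence $q_2$ also satisfies (11).

Apply Lemma 3.8(i) with $\varepsilon<\|z_1-z_2\|/2$. It gives an admissible pair $(\partial f,x_0)$ for which $v(\alpha^N)$ visits each of two disjoint closed balls infinitely often. Such a sequence does not converge weakly, so (iii) fails. ∎

**Remark 2.** The function constructed above depends on $s$ and on $\{\theta_n\}$ and $\{\lambda_n\}$. Theorem 3.3 is a statement about Hilbert spaces; we do not claim a corresponding criterion in Banach spaces.

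## 4. Applications

Let $f:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with $Z=\operatorname{argmin}f\ne\emptyset$. Take $A=\partial f$ and, as in [10], start at the anchor. Then (6) becomes
$$\begin{cases}x_0=u,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\theta_n)x_n+\theta_n\operatorname{prox}_{\lambda_nf}x_n\big).\end{cases} \tag{16}$$
The point $p=Pu$ is the minimizer nearest to $u$, and $S$ is the gradient flow of $\frac12\|\cdot-u\|^2$ constrained to $Z$. If $Z$ has a corner at $p$ in the sense of (17) below, a finite weight brings this flow to $p$.

**Theorem 4.1.** *Suppose that, for some $\mu>0$,*
$$\langle p-u,z-p\rangle\ge\mu\|z-p\|\qquad(z\in Z). \tag{17}$$
*Let $\log(1+\|u-p\|/\mu)\le s<\infty$. As $|\alpha|\to0$ and $s(\alpha)\to s$, the weak limits of (16) satisfy*
$$\limsup\|v(\alpha)-p\|\le e^{-s}\delta_0. \tag{18}$$
*In particular, $v(\alpha)\to p$ if $H$ is finite-dimensional.*

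*Proof.* Let $w(t)=S(t)v_0$. By (5) and (17), almost everywhere,
$$\frac12\frac d{dt}\|w-p\|^2\le\langle u-w,w-p\rangle\le-\|w-p\|^2-\mu\|w-p\|.$$
Thus $\|w(t)-p\|+\mu\le e^{-t}(\|v_0-p\|+\mu)$ until $w$ reaches $p$, where it remains. Since $\|v_0-p\|\le\|u-p\|$, we have $w(s)=p$. Now apply Theorem 3.1(i). ∎

In infinite dimensions the bound (18) is optimal. Almost all of the defect that survives the anchoring can reappear as a displacement of the weak limit.

**Theorem 4.2.** *Let $H=\ell^2$, let $b$ be a unit vector, and let $u=-b$. For every $s\ge\log2$ and $0<\varepsilon<1/4$, there is a Lipschitz convex function $f$ with $\operatorname{argmin}f=\mathbb R_+b$ such that (16) satisfies $\delta_0>0$, $S(s)v_0=p=0$ and*
$$\limsup_{N\to\infty}\|v(\alpha^N)\|\ge(1-\varepsilon)e^{-s}\delta_0,\qquad\liminf_{N\to\infty}\|v(\alpha^N)\|\le\Big(\frac12+\varepsilon\Big)e^{-s}\delta_0.$$
*Hence $v(\alpha^N)$ does not converge, and the right-hand sides in (18) and Theorem 3.1(i) cannot be multiplied by a constant less than one.*

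*Proof.* Identify $H_0=\mathbb Rb$ with $\mathbb R$, so that $Z=[0,\infty)$, $u=-1$ and $p=0$. Condition (17) holds with $\mu=1$. By the proof of Theorem 4.1, $S(s)z=0$ for $0\le z\le1$. In particular, $S(s)v_0=0$ for every $f$ with $\operatorname{argmin}f=Z$.

In Lemma 3.8, take $z_0=3/4$, $\delta=1/2$ and $\ell(z)=z$, and put $r=e^{-s}/2$. Then $q^*=(0,r)$ lies outside
$$D=\{(z,\rho):z\ge0,\ \rho\le z\}.$$
The points $q_1=(r,0)$ and $q_2=(r/2,r/2)$ belong to $D$ and satisfy (11). Indeed, the first is the reflection of $q^*$ in the diagonal, and the second is its projection on $D$. Moreover,
$$(3/4-z)^2+1/4\le(1+z)^2\qquad(z\ge0).$$
Lemma 3.8(ii) therefore applies with any tolerance $\varepsilon'>0$. It gives $|\delta_0-1/2|\le\varepsilon'$ and
$$\limsup_N\|v(\alpha^N)\|\ge r-\varepsilon',\qquad\liminf_N\|v(\alpha^N)\|\le r/2+\varepsilon'.$$
Taking $\varepsilon'$ sufficiently small completes the proof. ∎
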